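# Rounded Attention Pooling Runs Programs: The Exact Power of Constant-Depth Floating-Point Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth transformers lie in $\mathsf{TC}^0$ when each long sum is computed exactly and rounded once. Hardware rounds after every operation. Li, Liu, Zhou and Ma left open whether log-precision floating-point transformers stay in $\mathsf{TC}^0$ under that rule, and they deferred the case of sums that follow a tree. We give exact characterizations. With left-to-right summation, these transformers recognize precisely the languages with polynomial-size monotone branching programs. With the most powerful summation order, they recognize precisely those with polynomial-size monotone formulas over a polynomial-size ordered alphabet. That class contains tree evaluation, and it exceeds $\mathsf{NC}^1$ under the Karchmer–Raz–Wigderson conjecture. Every order yields at least $\mathsf{NC}^1$. Finally, with online softmax, polynomial precision and polynomial padding, two layers of constant width recognize exactly $\mathsf{P/poly}$. The results for summation orders rest on the fact that masked rows remain exactly neutral under rounding. All classes are non-uniform.

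## 1 Introduction

Attention pooling returns a weighted sum of values divided by a sum of weights. Sadek and Yilmaz [1] verify that over $\mathbb R$ the result is unchanged when rows are permuted or when masked rows are inserted. Circuit upper bounds for transformers use the same freedom to rearrange a sum. They add all terms exactly and round once, which places the model in $\mathsf{TC}^0$ at logarithmic [2] and even polynomial precision [3].

Li et al. [4] round after every addition instead. They prove an $\mathsf{AC}^0$ bound at constant precision and a $\mathsf{TC}^0$ bound for log-precision fixed-point numbers. They leave two cases open:

1. **Floating-point chains.** Does the $\mathsf{TC}^0$ bound hold at logarithmic precision with logarithmically many, or even constantly many, exponent bits?
2. **Trees.** What happens when a sum follows a tree instead of a chain?

A rounded sum can make decisions. For bits $a,b$, add

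$$a,\quad b,\quad 2^{23}-1,\quad \tfrac38,\quad \tfrac38,\quad -2^{23}$$

from left to right. The real sum is $a+b-\frac14$. The float32 sum is $a\wedge b$, because $\frac38$ moves an accumulator just below $2^{23}$ and is absorbed by one at or above it.

This paper determines how far such effects go. The contributions are:

- An exact characterization for left-to-right and blocked summation, by monotone branching programs. Two exponent bits and four layers give the whole class (Theorem 13).
- Bounds valid for every summation order, with one order attaining the upper bound (Theorem 14). No order keeps the model in $\mathsf{TC}^0$ unless $\mathsf{TC}^0=\mathsf{NC}^1$.
- An exact characterization for padded transformers with online softmax at polynomial precision: they compute all of $\mathsf{P/poly}$ (Theorem 16).

The starting point is the padding argument of [1]. Permutation invariance fails in floating point, but a row of zero mass still contributes nothing. Masking therefore prunes the summation tree, and we can cut the tree we need out of the tree that a kernel uses.

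## 2 Background

We write $[k]=\{0,\dots,k-1\}$. Logarithms are binary.

**Floating-point numbers.** We use the format of [4]. With $p=2s$ significand bits and $e\ge1$ exponent bits,

$$\mathbb F=\{m2^E:\ m,E\in\mathbb Z,\ |m|<2^p,\ -s-2^{e-1}\le E<-s+2^{e-1}\}.$$

The map $\operatorname{rd}$ returns the nearest element of $\mathbb F$, with ties toward zero. It is odd and nondecreasing. The rounded operations are $\oplus,\ominus,\otimes,\oslash$.

We write $\operatorname{Exp}$ for the implemented exponential. At logarithmic precision it is correctly rounded. At polynomial precision it may be any $\mathsf{NC}$-computable routine with $\operatorname{Exp}(0)=1$ and error at most $2^{-p/2}$ on $[-1,0]$.

**Transformers.** The architecture is also that of [4]. Token and position embeddings in $\mathbb F^d$ are added. Each layer applies causal single-head attention and then $h\mapsto W_2\operatorname{relu}(W_1h+b_1)+b_2$, both with residual connections and $d\times d$ matrices. Attention is *two-pass*: it computes normalized weights and then their weighted sum. Every operation is rounded, and the parameters may depend on the input length $n$.

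The larger of two linear output logits at the last position gives the answer. In our constructions they differ by $\frac12$, so the final softmax of [4] makes no difference.

**Monotone programs and formulas.** A *monotone branching program* of width $w$ starts in state $0\in[w]$. Each step reads a prescribed input bit and, according to its value, applies one of two nondecreasing maps $[w]\to[w]$. Bits may be read many times. The final state, $0$ or $1$, is the output. The class $\mathsf{MBP}$ consists of languages with such programs of polynomial width and length. It is contained in $\mathsf{L/poly}$.

A *monotone formula over $[k]$* is a binary tree. Each leaf is an arbitrary function of one input bit with values in $[k]$. Each gate is a map $[k]^2\to[k]$ that is nondecreasing in both arguments. The class $\mathsf{MF}$ consists of languages with such formulas of polynomial size and polynomial $k$.

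In both models, monotonicity refers to the order on states. The computed Boolean function need not be monotone.

## 3 Rounded attention pooling

**Definition 1 (Summation order).** A *summation tree* $T$ is a rooted tree in which each internal node has two children and the leaves index the terms. The value $\Sigma_T(v)$ is obtained by applying $\oplus$ at every internal node. An *order* $\mathcal T$ assigns a tree $T_N$ to each number of terms $N$.

We write $\mathsf{TF}(\mathcal T)$ for the binary languages recognized at constant depth and polynomial width, with $p,e=O(\log n)$, when all sums follow $\mathcal T$.

Left-to-right summation uses a *comb*. The corresponding class is $\mathsf T[\mathrm{poly}(n),\log n,\log n]$ of [4].

For a nonempty set $I$ of leaves, form $T|I$ by deleting every subtree disjoint from $I$ and contracting nodes with one child. We say that $T$ *contains* every tree isomorphic to some $T|I$. The order of siblings is irrelevant because $\oplus$ is commutative.

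**Lemma 2 (Masking).** If $v_i=0$ for all $i\notin I$, then $\Sigma_T(v)=\Sigma_{T|I}(v)$.

*Proof.* A deleted subtree sums to $0$, and $y\oplus0=y$ for all $y\in\mathbb F$. ∎

This is the floating-point form of the padding theorem of [1]. One case will recur. Choose some of the *side subtrees* hanging off a root-to-leaf path and mask everything else. The root then adds their values in sequence, from the lowest to the highest.

Streaming kernels evaluate attention by a different recurrence [5–7].

**Definition 3 (Online pooling).** Given logits $\lambda_i$ and values $v_i$, set $\nu_1=\lambda_1$, $A_1=v_1$, $Z_1=1$, and

$$\nu_i=\max(\nu_{i-1},\lambda_i),\qquad \alpha_i=\operatorname{Exp}(\nu_{i-1}\ominus\nu_i),\qquad \beta_i=\operatorname{Exp}(\lambda_i\ominus\nu_i),$$

$$A_i=(\alpha_i\otimes A_{i-1})\oplus(\beta_i\otimes v_i),\qquad Z_i=(\alpha_i\otimes Z_{i-1})\oplus\beta_i .$$

The output on $N$ rows is $A_N\oslash Z_N$.

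All these kernels agree over $\mathbb R$. Table 1 shows how they differ under rounding.

**Table 1.** Power of constant-depth, polynomial-width transformers.

| Evaluation rule | Precision | Class | Source |
|---|---|---|---|
| Exact sum, rounded once | logarithmic or polynomial | $\subseteq\mathsf{TC}^0$ | [2, 3] |
| Left to right, fixed point | logarithmic | $\subseteq\mathsf{TC}^0$ | [4] |
| Left to right or blocked | logarithmic | $=\mathsf{MBP}$ | Theorem 13 |
| Any order | logarithmic | between $\mathsf{NC}^1$ and $\mathsf{MF}$ | Theorem 14 |
| A universal order | logarithmic | $=\mathsf{MF}$ | Theorem 14 |
| Two-pass, pairwise, padded | polynomial | $\subseteq\mathsf{NC}$ | Section 5 |
| Online, padded | polynomial | $=\mathsf{P/poly}$ | Theorem 16 |

## 4 Theorems

### Sums

In this subsection $e\ge2$, $s\ge3$, and numbers are measured in units of $u=2^{1-s}$. Put $M=2^{p-1}$. In these units $\mathbb F$ contains $\pm\frac38$ and all integers of magnitude below $2M$. Its elements in $[M/2,M]$ are exactly the multiples of $\frac12$, and those in $[M,2M-1]$ are exactly the integers.

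Call $y:\{0,1\}^n\to\mathbb Z$ *summable on $T$* if $y(x)=\Sigma_T(v(x))$, where each term $v_j(x)\in\mathbb F$ depends on at most one input bit. Negating all terms gives $-y$. Joining two trees gives $y+z$ when $|y+z|<2M$. By Lemma 2, a function summable on $T$ is summable on every tree containing $T$.

**Lemma 4 (Monotone maps).** Let $2^p\ge8w$. For every nondecreasing $f:[w]\to[w]$ there are $8w$ floats whose successive addition sends each $y\in[w]$ to $f(y)$.

*Proof.* Define the *elementary maps*

$$D_t(y)=y-\mathbf 1[y\ge t]\quad(1\le t<w),\qquad G_t(y)=y+\mathbf 1[y\ge t]\quad(0\le t<w).$$

The terms $(M-t,\ \frac38,\ \frac38,\ t-M-1)$ implement $D_t$. After the first term, the accumulator is the integer $M+y-t$. If $y\ge t$, both small terms are absorbed. If $y<t$, each raises the accumulator by $\frac12$. The last addition is exact.

The terms $(M-t+1,\ -\frac38,\ -\frac38,\ t-M)$ implement $G_t$. If $y\ge t$, the accumulator is at least $M+1$ and absorbs both small terms. Otherwise it is at most $M$, and each lowers it by $\frac12$. Since $M\ge4w$, all these roundings occur within $[M/2,2M-1]$.

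To obtain $f$, first apply $D_t$ for each $t$ with $f(t-1)=f(t)$, in decreasing order of $t$. This sends $y$ to the rank of $f(y)$ in the image of $f$, counting from $0$. Then apply $G_t$ for each $t$ outside the image, in increasing order. The result is $f(y)$. At most $2w$ maps are used, and all intermediate states lie in $[w]$. Fill the list with zeros. ∎

The list has the same length for every $f$. We may therefore let one input bit choose between two maps, and each term still depends only on that bit. In particular, a monotone branching program with $\ell$ steps is summable on a comb with $8w\ell$ leaves.

**Theorem 5 (Formulas).** If $2^p\ge8k^2$, a monotone formula over $[k]$ with $S$ leaves is summable on a tree with at most $24k^2S^2$ leaves.

*Proof.* We use induction. A leaf needs one term. Let the root compute $\Gamma(y,z)$, with the arguments named so that their subformulas have $S_1\ge S_2$ leaves. Suppose they are summable with $N_y$ and $N_z$ terms.

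Lemma 4 with $w=k^2$ turns $z$ into $kz$. Add $y$. The map

$$y+kz\ \longmapsto\ \Gamma(y,z)+kz$$

is nondecreasing on $[k^2]$, because it preserves each block of $k$ consecutive states and is nondecreasing within it. Apply this map. Then add $-kz$, computed by a second, negated copy of the tree for $kz$.

This uses $N_y+2N_z+24k^2$ terms. The bound follows from $S_1^2+2S_2^2+1\le(S_1+S_2)^2$. ∎

The second copy also gives access to nonmonotone tables. An instance of *tree evaluation* [8] is a complete binary tree of height $h$, with a value in $[k]$ at each leaf and an arbitrary table $[k]^2\to[k]$ at each internal node. All of these are part of the input. The task is to compute the root value. We take $k$ to be a power of two.

**Proposition 6 (Tree evaluation).** If $2^p\ge8k^3$, the root value is summable with $4^hk^{O(1)}$ terms. This is polynomial in the input length.

*Proof.* A leaf value is an exact sum of its weighted bits. At a node with child values $y,z$, form the address $q=y+kz$ and then $kq\in[k^3]$.

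For each address $a$ and each $j<\log k$, read bit $j$ of table entry $a$. If it is $1$, apply the map that adds $2^j$ to the states in $\{ka,\dots,ka+k-1\}$, capped at the top of that block, and fixes all other states. If it is $0$, apply the identity. These maps are nondecreasing, so Lemma 4 implements them.

The accumulator ends at $kq$ plus entry $q$. Subtract a second copy of $kq$. The number of terms is at most $2(N_y+N_z)+k^{O(1)}$, which gives the bound. ∎

So far we have chosen the tree. The next result allows it to be chosen adversarially.

**Theorem 7 (Every tree).** There is an absolute constant $B$ with the following property. If $T$ has more than $B^r$ leaves and $p\ge r+4$, then every binary AND/OR formula over literals of depth at most $r$ is summable on $T$.

*Proof.* A formula of depth $g$ can be evaluated in postfix order with a stack of $g+1$ bits. Store the stack as an integer in $[2^{g+1}]$, with its top in the lowest bit. A push doubles the state and adds a bit. A gate applies

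$$4a+2b+c\mapsto2a+(b\wedge c)\qquad\text{or}\qquad4a+2b+c\mapsto2a+(b\vee c).$$

These maps are nondecreasing, as is doubling capped at the largest state. Fewer than $2^{g+1}$ maps are needed. By Lemma 4, the formula is a left-to-right sum of at most $L_g=33\cdot4^g$ terms, each a constant or the value of a formula leaf.

Define the *rank* of a tree as the largest $r$ for which the conclusion of the theorem holds on it. It is finite and nonnegative, and no subtree has larger rank than the whole tree. We claim:

$(*)$ If a path has $L_g$ side subtrees of rank at least $j$, then the tree has rank at least $j+g$.

To see this, cut a formula of depth at most $j+g$ at depth $g$. Let the side subtrees supply the constants and subformula values in the sum above, and mask all other leaves.

We show by induction that a tree of rank $r$ has at most $B^{r+1}$ leaves. By $(*)$, each path has fewer than $L_1=132$ side subtrees of rank $r$. The nodes of rank $r$ therefore branch at most $131$ times along any path, so they can be covered by $R=2^{131}$ root-to-leaf paths.

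Every leaf either ends one of these paths or lies in a side subtree of rank $r-j$ for some $j\ge1$. By $(*)$, each path has fewer than $L_{j+1}=132\cdot4^j$ side subtrees of that rank. For $B\ge8$, the number of leaves is thus at most

$$R\Bigl(1+132\sum_{j=1}^{r}4^jB^{r-j+1}\Bigr)\le1057\,R\,B^r .$$

Taking $B=2^{142}$ completes the induction, including the case $r=0$. ∎

### Online pooling

We return to ordinary units. If the logits are nondecreasing, then $\beta_i=1$, and a row performs $A\leftarrow(\alpha_i\otimes A)\oplus v_i$. A row that repeats the previous logit only adds its value.

Fix $S\ge1$, and set $p=40(S+1)$ and $Q=2^{p/4}$. Choose $e$ with $2^{e-1}\ge4p$, so that nothing below overflows or underflows. Our logits will be multiples of $Q^{-2}$ in $[0,2S]$. They and their differences are exact floats.

**Lemma 8 (Multiply and round).** Let $a\in[0.6,0.8]$, and let $\eta\in[2^{-p},1]$ be a power of two. There are two rows, raising the logit by less than $1$ in total, with the following effect. If $A=\eta J$ for an integer $|J|\le Q/64$, and $aJ$ is within $\frac14$ of an integer $J'$, then they produce $A=\eta J'$. The rows do not depend on $J$.

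*Proof.* Choose an odd $r$ with $|r/Q-a|\le1/Q$. Choose a multiple $\tau$ of $Q^{-2}$ within $Q^{-2}$ of $-\ln(r/Q)$. Then $0<\tau<1$, and $\alpha=\operatorname{Exp}(-\tau)$ satisfies $|\alpha-r/Q|\le2Q^{-2}$.

As $i$ ranges over $[Q]$, the number $ir/Q$ visits every multiple of $1/Q$ modulo $1$. Hence for some $m=\lfloor0.9\cdot2^p\rfloor+i$, the product $\alpha m$ is within $3/Q$ of an integer $m'$.

The first row keeps the logit and adds $\eta m$, which is exact. The second raises the logit by $\tau$ and has value $-\eta m'$. We have

$$|\alpha(m+J)-(m'+J')|\le\frac3Q+\frac Q{64}\cdot\frac2Q+\frac14<\frac12 .$$

Moreover $\alpha(m+J)$ lies in $[2^{p-1},2^p-1]$, where the floats, in units of $\eta$, are exactly the integers. The product therefore rounds to $\eta(m'+J')$. The final addition is exact. ∎

**Theorem 9 (Circuits).** Let $C$ be a circuit with $n$ inputs and $S-n$ binary NAND gates, the last of which is the output. There is a list of at most $7S$ rows such that:

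- the first $n$ values are $x_i2^{-10i}$;
- all other values and all logits are independent of $x$;
- the final accumulator is $\eta X$, where $\eta\in[2^{-11S-8},1]$ is a fixed power of two, $0\le X<2^{10S}$ is an integer, and $X\equiv256\,C(x)\pmod{1024}$.

*Proof.* Let $b_1,\dots,b_S$ be the wire values in topological order, with the inputs first. After $t$ wires we maintain

$$A=\eta X,\qquad X=\sum_{k\le t}b_k\omega_k,\qquad\omega_k=2^{8+10(t-k)}.$$

The first $n$ rows have logit $0$ and establish this exactly, with $\eta=2^{-8-10n}$. Suppose the next wire is $b=\neg(b_i\wedge b_j)$, and put $c=b_i+b_j$.

*Reading the operands.* Let $\theta=\frac3{32}(\omega_i^{-1}+\omega_j^{-1})$, so that $0<\theta<0.001$. In $\frac3{32}X/\omega_i$, the wires before $i$ contribute an integer. Wire $i$ contributes $\frac3{32}b_i$, and the later wires contribute at most $\frac3{32}\cdot\frac1{1023}$. The same holds for $j$.

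Set $a=\frac34+\theta$. Since $4$ divides $X$, there is an integer $Y$ with

$$aX=Y+\rho,\qquad\rho=\tfrac3{32}(c+\delta),\qquad0\le\delta\le\tfrac2{1023}.$$

As $\rho<\frac14$, Lemma 8 produces $A=\eta Y$.

*Restoring the stored wires.* Regard $A$ as $(\eta/16)\cdot16Y$, and apply Lemma 8 with multiplier $1/(2a)$. Its size condition holds because $16Y\le2^{10S+4}=Q/64$. The product is

$$\frac{16Y}{2a}=8X-\frac3{4a}(c+\delta),$$

which is within $0.01$ of $8X-c$. The accumulator becomes $(\eta/32)(16X-2c)$.

*Writing the result.* Add $5\eta/32$, which is exact. Then add and subtract $3\cdot2^{p-2}\cdot\eta/8$. This rounds the accumulator to the nearest multiple of $\eta/8$. For $c=0,1,2$, the remainder $5-2c$ equals $5,3,1$, whose nearest multiples of $4$ are $4,4,0$. Thus

$$A=\frac\eta{32}(16X+4b)=\frac\eta{2^{11}}(1024X+256b).$$

This is the invariant for $t+1$ with unit $\eta/2^{11}$. Seven rows were used. ∎

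## 5 From pooled sums to transformers

**Embedding a sum.** A transformer can collect its input at the last position and then evaluate one long sum.

**Lemma 10.** Let $e=2$ and $s\ge3$, and fix an order. Suppose $f:\{0,1\}^n\to\{0,1\}$ is summable on $T_d|I$, where $I$ omits at least $4n+3$ leaves. Then a four-layer transformer of width $d$ computes $f$.

*Proof.* Use the coordinates outside $I$ as workspace. Write each result to a coordinate that was zero, so that residual additions are exact. Unused attention sublayers have zero weights.

The embedding at position $i$ holds $1$, $x_i$ and the unit vector $\mathbf e_i\in\{0,1\}^n$. Layer 1 computes $x_i\mathbf e_i=\operatorname{relu}(x_i+\mathbf e_i-1)$ coordinatewise.

Layer 2 attends with zero logits and values $2x_i\mathbf e_i$. At the last position the normalizer lies in $[1,2^{s+1})$, so the common weight $a$ is at least $2^{-s-1}$. Coordinate $i$ has at most one nonzero term. It equals $y_i=x_i\operatorname{rd}(2a)$, where $\operatorname{rd}(2a)\ge2^{-s}$. The feed-forward sublayer computes $\operatorname{relu}(1\ominus(2^s\otimes y_i))=1-x_i$.

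Layer 3 writes the required terms into the coordinates $I$. Each has the form $c^0(1-x_i)+c^1x_i$ and is exact, since at most one product is nonzero.

Layer 4 has a hidden unit with weight $1$ on $I$ and $0$ elsewhere. By Lemma 2 its value is $uf(x)$. Multiply it by $1/u=2^{s-1}$, and use the output logits $f(x)$ and $\frac12$. ∎

**Closure.** The upper bounds require that programs and formulas compose.

**Lemma 11.** Both $\mathsf{MBP}$ and $\mathsf{MF}$ contain $\mathsf{NC}^1$. Each is closed under complement and under replacing input bits by functions from the same class with a common polynomial size bound.

*Proof.* Boolean formulas over literals are monotone formulas over $[2]$. The stack in Theorem 7 turns those of logarithmic depth into monotone programs of polynomial size.

For complements, reverse the order of the states. All maps remain nondecreasing. A constant map supplies the new start state, and a final threshold gives the complemented output.

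In a formula, each leaf is a nondecreasing function of its bit or of that bit's complement. Substitute the corresponding formula and absorb the leaf function into the adjacent gate. Smaller alphabets extend to larger ones by clamping.

For programs, let the outer and inner widths be $w$ and $w'$. An outer step applies one map if its bit is $0$ and then another if its bit is $1$. By the decomposition in Lemma 4, it splits into at most $4w$ steps of the form "apply an elementary map if $\zeta=1$". Here $\zeta$ is an inner function or its complement, and we cap $G_t$ at $w-1$.

Order $[w]\times[w']$ lexicographically. For $G_t$, run the program for $\zeta$ in the second coordinate. Then send $(y,0)$ to $(y,0)$, and send $(y,j)$ with $j\ge1$ to $(G_t(y),0)$. This is nondecreasing because $y\le G_t(y)\le y+1$.

For $D_t$, run the program for $\neg\zeta$. Then send $(y,0)$ to $(D_t(y),0)$, and send $(y,j)$ with $j\ge1$ to $(y,0)$. This is nondecreasing because $y-1\le D_t(y)\le y$. Width and length remain polynomial. ∎

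**Universal trees.** The following fact is known [9, 10]. We include the short proof.

**Lemma 12.** There is a tree $U_r$ with at most $8^r$ leaves that contains every tree with at most $2^r$ leaves.

*Proof.* Define sequences $a_0=(0)$ and $a_r=(a_{r-1},r,a_{r-1})$. If positive integers $n_1,\dots,n_m$ sum to at most $2^r$, then $a_r$ has a subsequence $j_1,\dots,j_m$ with $n_i\le2^{j_i}$. Indeed, match the middle entry to the first term at which the running sum exceeds $2^{r-1}$, if there is one, and recurse on both sides.

Let $U_0$ be a leaf. Let $U_r$ be a path ending in a leaf, with side subtrees $U_{\min(j,r-1)}$ for the entries $j$ of $a_r$.

In a tree with at most $2^r$ leaves, follow the larger child from the root. Each side subtree has at most $2^{r-1}$ leaves, so the subsequence property and induction embed the tree in $U_r$. The size of $U_r$ is at most $1+8^{r-1}+\sum_{j<r}2^{r-j}8^j\le8^r$. ∎

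**Logarithmic precision.** The *Strahler number* of a tree is the height of the largest complete binary tree it contains. It is $1$ for a comb with at least two leaves. It is bounded for any kernel that sums blocks sequentially in a bounded number of nested stages.

**Theorem 13 (Chains).** If the trees of $\mathcal T$ have bounded Strahler number, then $\mathsf{TF}(\mathcal T)=\mathsf{MBP}$. Four layers and two exponent bits suffice. In particular,

$$\mathsf T[\mathrm{poly}(n),\log n,1]=\mathsf T[\mathrm{poly}(n),\log n,\log n]=\mathsf{MBP}.$$

*Proof.* In a tree of Strahler number $\sigma\ge1$, follow the child of larger Strahler number from the root. Every side subtree has Strahler number below $\sigma$. By induction, the sum consists of at most $\sigma$ nested stages of left-to-right sums. Also by induction, a tree of height $H$ has at most $(H+1)^\sigma$ leaves. A tree with $N$ leaves therefore contains a comb with at least $N^{1/\sigma}$ leaves.

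For the lower bound, take $d$ to be a large enough polynomial and remove $4n+3$ leaves from $T_d$. The remaining tree contains the comb required by Lemma 4 for a given monotone program. Apply Lemma 10.

For the upper bound, note that $|\mathbb F|$ is polynomial. Represent each float by its $|\mathbb F|$ indicator bits. Every unary or binary operation then has a polynomial-size DNF.

A left-to-right sum is a monotone program with state set $\mathbb F$. For each term and each $c\in\mathbb F$, the program reads the indicator that the term equals $c$, and if it is set, applies $y\mapsto y\oplus c$. A final threshold decides whether the sum is at least a given float. These threshold bits determine the indicators of the sum by conjunctions of two literals.

The transformer is a constant number of stages of such functions, so Lemma 11 applies. ∎

**Theorem 14 (Trees).** Every order satisfies $\mathsf{NC}^1\subseteq\mathsf{TF}(\mathcal T)\subseteq\mathsf{MF}$. There is an order $\mathcal U$ with $\mathsf{TF}(\mathcal U)=\mathsf{MF}$. The lower bounds use four layers and two exponent bits.

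*Proof.* For the first inclusion, remove $4n+3$ leaves from $T_d$, with $d$ a large polynomial. Apply Theorem 7 with $r=O(\log n)$, and then Lemma 10.

For the second, $\oplus$ is nondecreasing in both arguments, so any summation tree is a monotone formula over $\mathbb F$. A term is recovered from its indicators as the maximum, over $c\in\mathbb F$, of leaves that return $c$ when their indicator is set and $\min\mathbb F$ otherwise. The rest of the upper bound in Theorem 13 is unchanged.

For $\mathcal U$, let $T_N$ contain $U_r$ for the largest $r$ with $8^r\le N/2$. Theorem 5, Lemma 12 and Lemma 10 give $\mathsf{MF}\subseteq\mathsf{TF}(\mathcal U)$. ∎

Let $\operatorname{depth}(f)$ be the least depth of a binary AND/OR formula for $f$ over literals. Let $f\diamond g$ apply $f$ to copies of $g$ on disjoint inputs. One form of the Karchmer–Raz–Wigderson conjecture [11] states that for some $\varepsilon>0$ and all nonconstant $f,g$,

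$$\operatorname{depth}(f\diamond g)\ge\varepsilon\operatorname{depth}(f)+\operatorname{depth}(g).$$

**Corollary 15.** If $\mathsf{TF}(\mathcal T)\subseteq\mathsf{TC}^0$ for some order, then $\mathsf{TC}^0=\mathsf{NC}^1$. Under the conjecture above, $\mathsf{NC}^1\subsetneq\mathsf{TF}(\mathcal U)$.

*Proof.* The first claim follows from Theorem 14. For the second, let $b=\lfloor\log n\rfloor$. For large $n$, counting gives a function $f$ on $b$ bits of depth at least $b/2$. Its $\lfloor\log n/\log b\rfloor$-fold composition has at most $n$ inputs. Under the conjecture it has depth $\Omega(\log^2n/\log\log n)$.

Each copy of $f$ is a binary tree of height $\lceil\log b\rceil$ over $[2^b]$ that concatenates its inputs and applies $f$ at the root. The composition is thus a tree evaluation instance with fixed tables, height $O(\log n)$ and $k\le n$. Apply Proposition 6, Lemma 12 and Lemma 10. ∎

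**Polynomial precision.** A *padded* transformer reads its input followed by polynomially many blank tokens.

**Theorem 16 (Online softmax).** Padded constant-depth transformers with online pooling, polynomial width and polynomial precision recognize exactly $\mathsf{P/poly}$. Two layers, constant width and $O(\log n)$ exponent bits suffice, whatever order is used for the other sums.

*Proof.* A forward pass takes polynomial time given the parameters, which proves the upper bound.

Conversely, take a polynomial-size NAND circuit and the rows of Theorem 9. Use one blank token for each row after the first $n$. Position embeddings hold the logits, the constant values, and $2^{-10i}$ at each input position $i$. Layer 1 computes $x_i2^{-10i}=\operatorname{relu}(x_i-1+2^{-10i})$, and $0$ at blank positions. This is exact in any order, since $p>10n+2$.

Layer 2 uses the constant query $1$ and the logits as keys. At the last position it returns $y=(\eta X)\oslash Z$. The normalizer $Z\in[1,7S]$ is independent of $x$, so it can serve as a weight. The product $Z\otimes y$ has relative error at most $2^{2-p}$ and is therefore within $\eta/4$ of $\eta X$.

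Two hidden units add $3\cdot2^{p-2}\eta$ and $3\cdot2^{p-2}\cdot1024\eta$ to this product. The output biases subtract the same constants. This rounds the product to multiples of $\eta$ and of $1024\eta$, giving $\eta X$ and $\eta(X-256\,C(x))$. The output layer divides each by $256\eta$ and takes the difference, which is exactly $C(x)$. The other logit is $\frac12$. ∎

Two-pass attention with pairwise summation stays in $\mathsf{NC}$ at the same precision, because its computation has $O(\log n)$ stages of $\mathsf{NC}$ operations. The two kernels therefore have different expressive power unless non-uniform $\mathsf{NC}$ equals $\mathsf{P/poly}$.

Theorem 16 also holds when the kernel rescales once per tile of rows. Put each gate row in its own tile and fill the tile with zero-valued rows of the same logit. By Lemma 2 the accumulator is unchanged, and the normalizer remains independent of the input.

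## 6 Validation

Both basic gadgets can be checked by hand. These examples illustrate the proofs and are not used in them.

For the float32 sum in the introduction, $M=2^{23}$ and the accumulator takes the following values.

| $a+b$ | after $M-1$ | after $\frac38$ | after $\frac38$ | after $-M$ |
|---|---|---|---|---|
| $0$ | $M-1$ | $M-\frac12$ | $M$ | $0$ |
| $1$ | $M$ | $M$ | $M$ | $0$ |
| $2$ | $M+1$ | $M+1$ | $M+1$ | $1$ |

For Theorem 9, take two stored bits $b_1=b_2=1$, so that $X=2^{18}+2^8=262400$. Then $aX\approx196896.1876$, which rounds to $Y=196896$. The second product rounds to $2099198=8X-2$. Halving the unit and adding $5$ gives $16X+1$, whose nearest multiple of $4$ is $16X$. The stored bits are intact and the new bit is $0=\neg(1\wedge1)$.

## 7 Scope and limitations

**Conditional separations.** The equalities and inclusions are unconditional. The separations are not. An unconditional negative answer to the first question in Section 1 would separate $\mathsf{TC}^0$ from $\mathsf{L/poly}$. We do not determine whether $\mathsf{MBP}$ equals $\mathsf{NC}^1$ or $\mathsf{L/poly}$.

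**Pairwise summation.** At logarithmic precision, Theorem 14 places this particular order between $\mathsf{NC}^1$ and $\mathsf{MF}$. We do not identify its exact class. The universal order is unbalanced and is not one used by standard kernels.

**Precision and size.** Theorem 16 uses precision linear in the circuit size. At logarithmic precision, online pooling is itself a monotone branching program, since each update is nondecreasing in the accumulator. The constant in Theorem 7 is very large and has not been optimized.

**Trained models.** The constructions are non-uniform and depend on individual rounding errors. They show what an upper bound on the implemented model must allow. They do not suggest that training finds such weights. The proofs have not been machine-checked.

## 8 Related work

The closest work is Li et al. [4]. They observed that rounded addition defines an order-preserving automaton and used this for their $\mathsf{AC}^0$ bound. Lemma 4 is a converse: rounded addition simulates every such automaton whose states fit in the significand, up to three bits. Lemma 2 adapts the zero-mass argument of [1], which treats real arithmetic and does not consider complexity.

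Park, Park and Hwang [12] use nonassociativity to break permutation equivariance in floating-point transformers. Park, Hwang, Lee and Park [13] study the expressive power of floating-point networks under arbitrary reduction orders. These works ask which functions are representable, whereas our characterizations concern polynomial size. Chakrabarti, Pitassi and Alman [14] prove tradeoffs between precision and expressivity. Merrill and Sabharwal [15] show that padded constant-depth averaging-hard-attention transformers capture uniform $\mathsf{TC}^0$.

Monotone branching programs are studied in [16, 17], where the constant-width, read-many case is shown to capture $\mathsf{AC}^0$. Their polynomial-width version is closely related to the layered grid reachability problems of Allender et al. [18], who prove $\mathsf{NC}^1$-hardness results for such problems. Our formulas are a bounded-range version of Pudlák's monotone real circuits [19]. Combining two oppositely ordered copies of a value to evaluate an arbitrary table follows an idea of Rosenbloom [20]. The hard function in Corollary 15 is from [11], and its connection with tree evaluation is used by Cook and Mertz [21].

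Rounding by adding and subtracting a large constant is a classical device, as is moving packed bits by multiplication. The nearest analogue of Theorem 9 that we know is the $\mathsf P$-completeness of the iterated mod problem [22]. That recurrence is nonmonotone, while every update in Theorem 9 preserves order.

## 9 Conclusion

Attention kernels that agree over the reals can have different computational power once each operation is rounded. At logarithmic precision, chains give exactly monotone branching programs, and the strongest trees give exactly monotone formulas. Masking transfers $\mathsf{NC}^1$ computations to every order. At polynomial precision, the rescaling step of online softmax evaluates arbitrary circuits. The exact class for pairwise summation at logarithmic precision remains open.

## References

1. Y. K. Sadek and E. Yilmaz. Masked attention pooling is invariant to padding and permutation: A formal proof in Lean. arXiv, 2026.
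2. W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 2023.
3. D. Chiang. Transformers in uniform $\mathsf{TC}^0$. *TMLR*, 2025.
4. Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024. arXiv:2402.12875.
5. M. Milakov and N. Gimelshein. Online normalizer calculation for softmax. arXiv, 2018.
6. M. Rabe and C. Staats. Self-attention does not need $O(n^2)$ memory. arXiv, 2021.
7. T. Dao. FlashAttention-2: Faster attention with better parallelism and work partitioning. *ICLR*, 2024.
8. S. Cook, P. McKenzie, D. Wehr, M. Braverman and R. Santhanam. Pebbles and branching programs for tree evaluation. *ACM Trans. Comput. Theory*, 2012.
9. P. Hrubeš, A. Wigderson and A. Yehudayoff. Relationless completeness and separations. *CCC*, 2010.
10. P. Gawrychowski, F. Kuhn, J. Łopuszański, K. Panagiotou and P. Su. Labeling schemes for nearest common ancestors through minor-universal trees. *SODA*, 2018.
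11. M. Karchmer, R. Raz and A. Wigderson. Super-logarithmic depth lower bounds via the direct sum in communication complexity. *Computational Complexity*, 1995.
12. S. Park, Y. Park and G. Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.
13. Y. Park, G. Hwang, W. Lee and S. Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.
14. S. Chakrabarti, T. Pitassi and J. Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.
15. W. Merrill and A. Sabharwal. Exact expressive power of transformers with padding. arXiv, 2025.
16. R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.*, 2013.
17. D. Doron, R. Meka, O. Reingold, A. Tal and S. Vadhan. Pseudorandom generators for read-once monotone branching programs. *RANDOM*, 2021.
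18. E. Allender, D. A. M. Barrington, T. Chakraborty, S. Datta and S. Roy. Planar and grid graph reachability problems. *Theory Comput. Syst.*, 2009.
19. P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 1997.
20. A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inf. Process. Lett.*, 1997.
21. J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.
22. H. Karloff and W. Ruzzo. The iterated mod problem. *Information and Computation*, 1989.
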